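# STEP SIZE AND MEMORY IN FINITE-ENVELOPE METHODS FOR EXTENDED LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-envelope method for a strictly quadratic problem generates points by successive primal and dual best responses, finds a saddle point over their convex hulls, and steps toward it. We ask how far the retention of old points can replace a line search. Let $\gamma$ bound the normalized coupling between the primal and dual variables. A constant step $\lambda<2/(1+\gamma^2)$ needs no old points. Suppose instead that $\gamma$ and $\lambda\gamma^2$ exceed certain absolute constants, and that each iteration generates at least two successive responses. The number of most recent iterations that must be kept to guarantee convergence is then between $(c\lambda\gamma^2)^{\pi\gamma/2}$ and $(C\lambda\gamma^2)^{\pi\gamma/2}$, with $c$ and $C$ absolute. For full steps it is $\gamma^{(\pi+o(1))\gamma}$. With two or more responses and exact line searches, halving the duality gap takes on the order of $\gamma^2$ iterations in the worst case, however many points are kept. The lower bounds use general polytopes rather than boxes.

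## 1. Introduction.

In a multistage problem of extended linear-quadratic programming, it is often easy to optimize the Lagrangian in one argument while the other is held fixed, because the calculation separates by time periods. Rockafellar [1, §4], [2] based the finite-envelope methods on this fact. Successive best responses supply a few primal and dual points, a saddle point is computed over their convex hulls, and line searches are made in its direction. For strictly quadratic problems the convergence is linear, with a ratio governed by a coupling constant $\gamma$ [2]. The method extends the finite generation technique of Rockafellar and Wets [3], and Zhu and Rockafellar [4] developed related projected gradient algorithms.

In [1] the line search is offered as one possible use of the saddle point, and the number of responses is left to the user. One might expect a richer envelope to deserve more trust. With enough points it should be safe to take long steps, or simply to accept the saddle point. One might even hope for the acceleration familiar from conjugate gradients, since without constraints the responses form a Krylov sequence. How many points are enough, and what do they buy?

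Similar schemes are used in other subjects. With full steps, one response per iteration and nothing discarded, the method is the double oracle algorithm of McMahan, Gordon and Blum [5]. It is close to simplicial and Dantzig–Wolfe decomposition for variational inequalities, for which convergence theorems are given in [6], [7]. Shortened steps resemble the smoothing used in column generation [8]. Zhang and Sandholm [9] proved lower bounds for the double oracle algorithm that are exponential in the size of a game. Assos et al. [10] bounded a variant of it exponentially in terms of combinatorial dimensions and the accuracy. Neither work treats the dependence on strong convexity. For strongly convex-concave problems, the general lower bounds for first-order methods are of order $\gamma$ [11]. We know of no published bound in terms of $\gamma$ on the memory that long steps require.

The purpose of this paper is to determine that memory. We show that for every constant step, a window of past iterations whose length does not depend on the dimension yields linear convergence. If at least two responses are generated and $\gamma$ is large, however, the window must be exponentially long in $\gamma$ once the step exceeds a fixed multiple of $\gamma^{-2}$. The upper and lower bounds have the same exponent $\pi\gamma/2$, and their bases differ by an absolute factor. For two or more responses we also show that the method with exact line searches is not accelerated, in the worst case, by generating or keeping more points.

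The convergence proof uses a frequency-domain multiplier in the manner of Zames and Falb [12]; see [13] for this technique in optimization. The examples follow the pattern of the "bigger-number game" in [9], where later strategies beat earlier ones but the best response is the immediate successor. The task here is to realize a very long pattern of this kind with strong convexity and bounded coupling.

## 2. Finite Envelopes with Step Size and Memory.

Let $U$ and $V$ be nonempty polyhedral sets, let $P$ and $Q$ be symmetric and positive definite, and let

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru .$$

The primal problem is to minimize $f(u)=\max_{v\in V}L(u,v)$ over $U$. The dual is to maximize $g(v)=\min_{u\in U}L(u,v)$ over $V$. The inner extrema are attained at unique points $F(u)$ and $G(v)$, and $\nabla f(u)=\nabla_uL(u,F(u))$ [1, Theorem 3]. We say that the *coupling is at most* $\gamma$, where $\gamma>0$, if $\|Q^{-1/2}RP^{-1/2}\|\le\gamma$. Put

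$$\kappa=1+\gamma^2,\qquad \alpha=\frac2\pi\arctan\frac1\gamma,\qquad\text{so that}\qquad \frac\pi2\gamma\le\frac1\alpha\le\frac\pi2\sqrt\kappa. \tag{1}$$

For $z=(u,v)$ in $Z=U\times V$, write $\Phi(z)=(G(v),F(u))$, and let $\varepsilon(z)=f(u)-g(v)$ be the duality gap.

The method has a *depth* $r\ge1$ and a *memory* $m\in\{1,2,\ldots,\infty\}$. It starts from $z_0\in Z$, with $s_0=z_0$. Iteration $k\ge1$ consists of three steps.

(a) Form the convex hulls $U_k$ and $V_k$ of the primal and dual components of the points
$$s_j,\ z_j,\ \Phi(z_j),\ \ldots,\ \Phi^r(z_j)\qquad\text{for }\max\{0,k-m\}\le j<k.$$

(b) Find the saddle point $s_k$ of $L$ on $Z_k=U_k\times V_k$.

(c) Obtain $z_k$ by moving the two components of $z_{k-1}$ toward those of $s_k$.

A *constant step* $\lambda\in(0,1]$ means that $z_k=z_{k-1}+\lambda\Delta_k$, where $\Delta_k=s_k-z_{k-1}$. *Exact line searches* minimize $f$ on the primal segment and maximize $g$ on the dual segment. We write $\varepsilon_k=\varepsilon(z_k)$.

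Give the space of pairs the norm $|z|^2=u\cdot Pu+v\cdot Qv$. Define

$$a=(P^{-1}p,\,-Q^{-1}q),\qquad S(u,v)=(-P^{-1}R^*v,\ Q^{-1}Ru),\qquad M(z)=a+z+Sz .$$

Then $S$ is skew, $\|S\|\le\gamma$ and $\|I+S\|\le\sqrt\kappa$. The antisymmetric function $K(z,z')=L(u,v')-L(u',v)$ has the expressions

$$K(z,z')=\langle a,z-z'\rangle+\tfrac12|z|^2-\tfrac12|z'|^2-\langle Sz,z'\rangle=\langle M(z'),z-z'\rangle+\tfrac12|z-z'|^2. \tag{2}$$

Its maximum over $z'\in Z$ is $\varepsilon(z)$, attained at $\Phi(z)$. The saddle point $s_k$ is characterized by

$$\langle M(s_k),z-s_k\rangle\ge0\quad\text{for all }z\in Z_k, \tag{3}$$

and the saddle point $\bar z$ on $Z$ satisfies the same condition on $Z$. Hence (2) gives

$$\varepsilon(z)\ge\tfrac12|z-s_k|^2\ \text{ on }Z_k,\qquad \varepsilon(z)\ge\langle M(\bar z),z-\bar z\rangle+\tfrac12|z-\bar z|^2\ \text{ on }Z. \tag{4}$$

The first theorem is a descent estimate of the kind used in [2]. We prove it in the form needed later.

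**THEOREM 1.** *For any depth and memory, a step of size $\lambda\in(0,1]$ gives*

$$\varepsilon_k\le(1-\lambda)\varepsilon_{k-1}+\tfrac12\lambda(\kappa\lambda-1)|\Delta_k|^2. \tag{5}$$

*Consequently, a constant step $\lambda<2/\kappa$ gives linear convergence, and exact line searches give $\varepsilon_k\le(1-1/\kappa)\varepsilon_{k-1}$.*

*Proof.* Let $b=\Phi(z_{k-1})$. For $y\in Z$, strong concavity gives $K(z_{k-1},y)-K(z_{k-1},b)\le-\frac12|y-b|^2$. By (2),

$$K(z_k,y)-K(z_k,b)\le-\tfrac12|y-b|^2-\lambda\langle S\Delta_k,y-b\rangle\le\tfrac12\gamma^2\lambda^2|\Delta_k|^2 .$$

Moreover
$$K(z_k,b)=(1-\lambda)\varepsilon_{k-1}+\lambda K(s_k,b)-\tfrac12\lambda(1-\lambda)|\Delta_k|^2,$$
and $K(s_k,b)\le0$ because $b\in Z_k$. This proves (5).

Since $|\Delta_k|^2\le2\varepsilon_{k-1}$ by (4), the gap is multiplied by at most $1-\lambda\min\{1,2-\kappa\lambda\}$. Exact line searches do at least as well as the step $1/\kappa$. □

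## 3. Convergence with a Long Memory.

For longer steps the gap need not decrease at every iteration. We shall bound its sum by combining the inequalities (3) at many old points. The weights come from a fractional power, through the following inequality, which also underlies the lower bounds.

**LEMMA 1.** *If $0<\beta<1$ and $\zeta$ is complex with $|\zeta|<1$, then*

$$\operatorname{Re}(1-\zeta)^\beta-\cot(\pi\beta/2)\,\bigl|\operatorname{Im}(1-\zeta)^\beta\bigr|\ \ge\ \frac{|1-\zeta|^2}{2\pi}.$$

*Proof.* Write $1-\zeta=\varrho e^{i\phi}$ with $|\phi|<\pi/2$, and put $\vartheta=\pi/2-|\phi|$. The condition $|\zeta|<1$ means that $\varrho<2\sin\vartheta$, so $\varrho<2$ and $\vartheta>\varrho/2$. The left side equals $\varrho^\beta\sin(\beta\vartheta)/\sin(\beta\pi/2)$. By concavity of the sine, it is at least $2\varrho^\beta\vartheta/\pi\ge\varrho^{1+\beta}/\pi\ge\varrho^2/(2\pi)$. □

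**THEOREM 2.** *Let the coupling be at most $\gamma$, and use any depth and a constant step $\lambda\in[1/\kappa,1]$. If*

$$m\ \ge\ N_+:=2\kappa^{3/2}(280\kappa\lambda)^{1/\alpha},$$

*then for every $k$,*

$$\sum_{j\ge k}\varepsilon_j\le N_+\varepsilon_k\qquad\text{and}\qquad \tfrac12|z_k-\bar z|^2\le\varepsilon_k\le N_+(1-1/N_+)^k\varepsilon_0. \tag{6}$$

*Proof.* The first inequality says that each tail sum is at most $1-1/N_+$ times the preceding one. Together with (4), it implies the others.

We use only that $Z_k$ contains $\Phi(z_{k-1})$ and the points $s_j,z_j$ listed in (a). This remains true if the iterations are renumbered to begin at any $z_k$, with $s_k$ replaced by $z_k$. It therefore suffices to show, for each $n\ge1$, that $E:=\varepsilon_0+\cdots+\varepsilon_{n-1}\le N_+\varepsilon_0$.

Let $\xi_k=s_k-\bar z$ for $0\le k\le n$, and let $\xi_k=0$ for all other integers $k$. Put $\nu_k=\langle M(\bar z),\xi_k\rangle\ge0$. By (4) we have $|\xi_0|^2\le2\varepsilon_0$ and $\nu_0\le\varepsilon_0$. Both parts of (4), applied at $z_{k-1}$, give $|\xi_k|^2\le8\varepsilon_{k-1}$. Thus

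$$\sum\nolimits_k|\xi_k|^2\le10E. \tag{7}$$

For $l\le m$ and $l\le k\le n$, condition (3) at $s_{k-l}$ reads

$$\langle(I+S)\xi_k,\ \xi_k-\xi_{k-l}\rangle\le\nu_{k-l}-\nu_k. \tag{8}$$

If $1\le k\le\min\{m,n\}$, then $z_0\in Z_k$, so $|\xi_k|^2\le8\varepsilon_0$ by (4). Taking $l=k$ in (8) gives

$$|\xi_k|^2+\nu_k\le\nu_0+\sqrt\kappa\,|\xi_k||\xi_0|\le5\sqrt\kappa\,\varepsilon_0 ,$$

and this bound also holds for $k=0$.

Define $T_l=\sum_k\langle(I+S)\xi_k,\xi_k-\xi_{k-l}\rangle$. Its terms with $k<l$ equal $|\xi_k|^2$. When $l\le m$, the bounds (8) on its other terms telescope. Hence

$$T_l\le5l\sqrt\kappa\,\varepsilon_0\quad(l\le m),\qquad\quad T_l\le2\sqrt\kappa\sum\nolimits_k|\xi_k|^2\quad(\text{all }l), \tag{9}$$

the second estimate following from the Cauchy–Schwarz inequality.

Now put $\delta=1/(280\kappa\lambda)$, $n_0=\delta^{-1/\alpha}$ and $\eta=1-1/n_0$. Define

$$\omega(\zeta)=\frac{\lambda\zeta}{1-(1-\lambda)\zeta},\qquad \psi(\zeta)=(1-\eta\,\omega(\zeta))^\alpha=1-\sum_{l\ge1}b_l\zeta^l .$$

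Both $\omega(\zeta)$ and $1-(1-\zeta)^\alpha$ have nonnegative Taylor coefficients, so $b_l\ge0$. Since $\omega(1)=1$ and $\omega'(1)=1/\lambda\le\kappa$,

$$\sum_lb_l=1-\delta,\qquad\sum_llb_l\le\kappa\delta n_0,\qquad\sum_{l>m}b_l\le\frac{\kappa\delta n_0}{m}\le\frac{\delta}{2\sqrt\kappa}.$$

It follows from (7) and (9) that

$$W:=\sum_k\Bigl\langle(I+S)\xi_k,\ \xi_k-\sum_lb_l\xi_{k-l}\Bigr\rangle=\delta\sum_k|\xi_k|^2+\sum_lb_lT_l\le20\delta E+5\kappa^{3/2}\delta n_0\varepsilon_0. \tag{10}$$

To bound $W$ below, let $\hat\xi(\zeta)=\sum_k\xi_k\zeta^k$, and let $\int$ denote the mean over the unit circle. The Hermitian product of $\hat\xi$ with $(I+S)\hat\xi$ has real part $|\hat\xi|^2$, and its imaginary part is at most $\gamma|\hat\xi|^2$ in absolute value. Also $\cot(\pi\alpha/2)=\gamma$, and $|\omega|\le1$ implies $|1-\eta\omega|^2\ge\eta|1-\omega|^2$. Since $\eta>0.9$, Parseval's identity and Lemma 1 give

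$$W\ge\int(\operatorname{Re}\psi-\gamma|\operatorname{Im}\psi|)\,|\hat\xi|^2\ge\frac17\int|(1-\omega)\hat\xi|^2 .$$

For $1\le k\le n$, the step rule gives
$$z_{k-1}-\bar z=\sum_{l=1}^k\lambda(1-\lambda)^{l-1}\xi_{k-l}+(1-\lambda)^k\xi_0 .$$
The $k$th coefficient of $(1-\omega)\hat\xi$ is therefore $\Delta_k+(1-\lambda)^k\xi_0$. Consequently

$$\sum_{k=1}^n|\Delta_k|^2\le14W+4\varepsilon_0/\lambda .$$

Summing (5) and then using (10), we obtain

$$E\le\frac{\varepsilon_0}\lambda+\frac{\kappa\lambda}2\sum_{k=1}^n|\Delta_k|^2\le3\kappa\varepsilon_0+7\kappa\lambda W\le3\kappa\varepsilon_0+\tfrac12E+\tfrac18\kappa^{3/2}n_0\varepsilon_0 .$$

Because $n_0\ge280$, this yields $E\le N_+\varepsilon_0$. □

## 4. Cycling with a Shorter Memory.

The examples are symmetric problems. They have $U=V=X$, a polytope, with $P=Q=I$, $q=-p$ and $R^*=-R$. Then $F=G$ and $g=-f$. The first-order conditions give two tests.

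(i) A point $y\in X$ equals $F(x)$ if it minimizes the linear function $\langle p+y+Rx,\cdot\rangle$ over $X$.

(ii) A pair $(s,s)\in Z_k$ is the saddle point on $Z_k$ if $s$ minimizes $\langle p+s+Rs,\cdot\rangle$ over $U_k$ and over $V_k$.

We first build a sequence in which each member passes test (ii), with room to spare, against a very long list of predecessors. For $\Theta\ge56$ put

$$n_1=(\Theta/28)^{1/\alpha},\qquad\eta=(1-1/n_1)^{1/2},\qquad\text{so that}\qquad\Theta\eta^l\ge\Theta-1\ \text{ for }0\le l\le n_1/\Theta. \tag{11}$$

**LEMMA 2.** *There are vectors $w_k$, $k\in\mathbb Z$, in a real Hilbert space, and a skew operator $R$ with $\|R\|\le\gamma$, such that*

$$|w_k|^2=\Theta-4,\qquad \langle(I+R)w_k,w_j\rangle=\Theta\eta^{k-j}\ \ (j<k),\qquad 0\le\langle(I+R)w_k,w_j\rangle\le\Theta\eta^{j-k}\ \ (j>k).$$

*In particular, $0\le\langle w_k,w_j\rangle\le\Theta$ and $|\langle Rw_k,w_j\rangle|\le\Theta/2$.*

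*Proof.* Let $1=a_0\ge a_1\ge\cdots>0$ be the Taylor coefficients of $(1-\zeta)^{-\alpha}$. On the unit circle, the function

$$\sigma(\zeta)=(1-\eta\zeta)^{-1}(1-\eta\bar\zeta)^{-\alpha}=\frac{(1-\eta\bar\zeta)^{1-\alpha}}{|1-\eta\zeta|^2}$$

has the Fourier coefficients

$$c_l=\sum_{i\ge\max\{0,-l\}}a_i\eta^{l+2i}. \tag{12}$$

Thus $c_0=\Theta/28$. For $l>0$ we have $c_l=\eta^lc_0$ and $0\le c_{-l}\le\eta^lc_0$.

Let $\chi=28\sigma-4$. Lemma 1 with $\beta=1-\alpha$ gives

$$\operatorname{Re}\chi-|\operatorname{Im}\chi|/\gamma\ge14/\pi-4>0. \tag{13}$$

On the real space $\ell^2(\mathbb Z)$, consider the bilinear form $\int\chi\,\overline{\hat x}\,\hat x'$, where $\hat x=\sum_jx_j\zeta^j$. Take its symmetric part $\int(\operatorname{Re}\chi)\overline{\hat x}\,\hat x'$ as a new inner product. By (13) and the Cauchy–Schwarz inequality, the skew part is $\langle Rx,x'\rangle$ for an operator with $\|R\|\le\gamma$. The coordinate vectors $w_k$ satisfy $\langle(I+R)w_k,w_j\rangle=28c_{k-j}-4\delta_{jk}$. □

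The next step arranges that the best responses reveal these vectors only one at a time. Assume $r\ge2$ and $56\le\Theta\le\gamma^2/384$. Adjoin orthonormal vectors $e$ and $e_{k,i}$ ($k\in\mathbb Z$, $1\le i\le r+1$), all orthogonal to the $w_k$. Extend $R$ by

$$Re=0,\qquad Re_{k,i}=\tfrac\gamma2(e_{k,i-1}-e_{k,i+1}),\qquad\text{where }e_{k,0}=e_{k,r+2}=0 .$$

It remains skew, with norm at most $\gamma$. Write $d_k=e_{k,r+1}$ and $\mu=48\Theta/\gamma$. Let $h_k$ be a nonnegative combination of the $d_j$ with $j\le k$, to be specified later. Define

$$y_{k,1}=e+\mu e_{k,1}+h_{k-1},\qquad y_{k,i}=e+\sqrt\Theta\,e_{k,i}\ \ (1<i<r),\qquad y_{k,r}=w_k+e_{k,r}.$$

We abbreviate $y_{k,r}$ to $y_k$.

**LEMMA 3.** *With $p=\Theta e$, the following hold.*

*(a) For $1\le i<r$, the function $\langle p+y_{k,i+1}+Ry_{k,i},\cdot\rangle$ is at most $-6\Theta$ at $y_{k,i+1}$. It is nonnegative at every other point $y_{j,i'}$.*

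*(b) The function $\langle p+y_k+Ry_k,\cdot\rangle$ equals $\Theta-3$ at $y_k$, and equals $\Theta\eta^{k-j}$ at $y_j$ for $j<k$. It is at least $\Theta$ at $y_{j,i}$ for $j\le k$, $i<r$.*

*(c) Let $x=\sum_{l\le k}\beta_ly_l$ with $\beta_l\ge0$ and $\sum_l\beta_l=1$. The function $\varphi=\langle p+y_{k+1,1}+Rx,\cdot\rangle$ is at least $-\Theta/2$ at every $y_{j,i}$ with $i\ge2$. Furthermore*

$$\varphi(y_{j+1,1})\ge\Theta+1+\mu^2\delta_{jk}+\Bigl\langle h_k-\tfrac\gamma2\sum\nolimits_l\beta_ld_l,\ h_j\Bigr\rangle,$$

*with equality when $j=k$.*

*Proof.* All the points have nonnegative coordinates along the adjoined vectors, and the $w_j$ have nonnegative inner products.

In (a), the only adjoined coordinate of $p+y_{k,i+1}+Ry_{k,i}$ that can be negative is the one along $e_{k,i+1}$. No point other than $y=y_{k,i+1}$ uses that coordinate. At $y$ we have $\langle p+y,y\rangle\le3\Theta$. We also have $\langle Ry_{k,i},y\rangle\le-9\Theta$, because $\frac\gamma2\mu=24\Theta$, $\frac\gamma2\sqrt\Theta\ge9\Theta$, and the coordinate of $y$ in question is at least 1.

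Part (b) follows from Lemma 2 and the formula
$$p+y_k+Ry_k=\Theta e+(I+R)w_k+e_{k,r}+\tfrac\gamma2(e_{k,r-1}-d_k),$$
since no $y_{j,i}$ with $j\le k$ involves $d_k$.

Part (c) follows in the same way from
$$Rx=\sum\nolimits_l\beta_l\bigl[Rw_l+\tfrac\gamma2(e_{l,r-1}-d_l)\bigr].$$
The only term omitted from the displayed bound is $\frac\gamma2\mu\beta_{j+1}$. It occurs when $r=2$ and vanishes for $j\ge k$. □

Below, $\gamma_0$ denotes a sufficiently large absolute constant.

**THEOREM 3.** *Let $r\ge2$, $\gamma\ge\gamma_0$ and $22000/\gamma^2\le\lambda\le1$. There exist an integer*

$$N_-\ge(\lambda\gamma^2/11000)^{\pi\gamma/2},$$

*a problem with coupling at most $\gamma$, and a starting point, such that the method with depth $r$ and constant step $\lambda$ behaves as follows.*

*(a) If $m\le N_-$, the iterates are periodic and $\varepsilon_k=\varepsilon_0>0$ for all $k$.*

*(b) For every $m$, including $m=\infty$, one has $\varepsilon_k=\varepsilon_0>0$ for $k\le N_-$.*

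*Proof.* Take $\Theta=\lambda\gamma^2/384$, $p=\Theta e$ and $N=N_-=\lfloor n_1/(2\Theta)\rfloor$. By (1), $n_1\ge(\lambda\gamma^2/10752)^{\pi\gamma/2}$. Since $2\Theta\le\gamma^2$, the stated bound on $N$ holds for large $\gamma$. In particular $N\ge2^{\pi\gamma/2}$, and therefore $\Theta(1-\lambda)^N\le1$ for large $\gamma$.

Define

$$x_k=\sum_{l\ge0}\lambda(1-\lambda)^ly_{k-l},\qquad h_k=\frac\gamma8\sum_{l\ge0}\lambda(1-\lambda)^ld_{k-l}.$$

Then $x_k=(1-\lambda)x_{k-1}+\lambda y_k$. Also

$$\mu^2=6\Theta\lambda,\qquad\langle h_k,h_j\rangle=\frac{6\Theta}{2-\lambda}(1-\lambda)^{|j-k|}.$$

Lemma 3(c), with $x=x_k$, gives

$$\varphi(y_{j+1,1})\ge\Theta+1+6\Theta\lambda\,\delta_{jk}-\frac{18\Theta}{2-\lambda}(1-\lambda)^{|j-k|},$$

with equality for $j=k$. The value for $j=k$ is at most $1-2\Theta$, and the value for any other $j$ exceeds it by at least $3\Theta\lambda$. At the points $y_{j,i}$ with $i\ge2$, the value is at least $-\Theta/2$. Together with Lemma 3(a), this verifies test (i) against all the points $y_{j,i}$ for each link of the chain

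$$x_{k-1}\mapsto y_{k,1}\mapsto\cdots\mapsto y_{k,r}=y_k. \tag{14}$$

Next consider the function in Lemma 3(b), whose value at $y_k$ is $\Theta-3$. It is nonnegative at all $y_j$ with $j<k$, and by (11) it is at least $\Theta-1$ when $k-2N\le j<k$. For $k-N\le j<k$, its value at $x_j$ is therefore at least
$$(\Theta-1)\bigl(1-(1-\lambda)^N\bigr)\ge\Theta-2 .$$
Thus $y_k$ passes test (ii), with margin at least 1, against the other points in the list

$$y_{j,i}\quad(k-N\le j\le k,\ 1\le i\le r),\qquad x_j\quad(k-N\le j<k). \tag{15}$$

To obtain a finite-dimensional problem, read the index $k$ modulo a large integer $\ell$. In the proof of Lemma 2, replace $\int$ by the mean over the $\ell$th roots of unity. Inequality (13) holds pointwise, so we again obtain an inner product and a skew $R$ with $\|R\|\le\gamma$.

Apart from the unchanged contribution of $e$, each product $\langle x,x'\rangle$ or $\langle Rx,x'\rangle$ between our points is replaced by the sum of the original products over index differences congruent modulo $\ell$. The original products decay geometrically in the index difference. Taking representatives nearest to zero, the changes therefore tend to zero uniformly as $\ell\to\infty$. The comparisons behind (14) and (15) have a positive margin independent of the indices, so they persist for large $\ell$. The recursion for $x_k$ remains exact.

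Let $X$ be the convex hull of the finitely many points $y_{k,i}$, and start at $z_0=(x_0,x_0)$. Suppose that $z_j=(x_j,x_j)$ for $j<k$, that $s_j=(y_j,y_j)$ for $1\le j<k$, and that $\min\{m,k\}\le N$. By (14), the set $U_k=V_k$ contains $y_k$ and lies in the convex hull of (15). Hence $s_k=(y_k,y_k)$ and $z_k=(x_k,x_k)$.

These iterates are periodic. They have equal gaps, since the problem is invariant under the cyclic shift. The gap is positive because $F(x_k)\ne x_k$. □

Let $m^*(\gamma,\lambda,r)$ be the least memory for which the method with depth $r$ and constant step $\lambda$ converges to the solution, from every starting point, on every problem with coupling at most $\gamma$.

**THEOREM 4.** *If $\lambda<2/(1+\gamma^2)$, then $m^*=1$. If $r\ge2$, $\gamma\ge\gamma_0$ and $22000/\gamma^2\le\lambda\le1$, then*

$$(\lambda\gamma^2/11000)^{\pi\gamma/2}\ \le\ m^*\ \le\ (300\,\lambda\gamma^2)^{\pi\gamma/2}. \tag{16}$$

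*In the latter range, the same bounds hold for the worst-case number of iterations needed to halve the gap with unlimited memory. For $\lambda=1$, both quantities have logarithm $\pi\gamma\ln\gamma+O(\gamma)$, uniformly in $r\ge2$.*

*Proof.* The first assertion comes from Theorem 1, and the lower bounds come from Theorem 3. By Theorem 2, memory $\lceil N_+\rceil$ suffices, and with at least that memory the gap is halved within $2N_+$ iterations. By (1), $1/\alpha\le\pi\gamma/2+1/\gamma$. Hence $2N_+$ is below the right side of (16) for large $\gamma$. □

For $r=1$ and $\lambda=1$, the double oracle case, a simpler construction gives half the exponent. Take $\Theta=\gamma/4$ and $p=0$. Adjoin orthonormal vectors $e_k$ with $Re_k=\frac\gamma2(e_{k-1}-e_{k+1})$, and let $x_k=w_k+e_k$. The function $\langle x_{k+1}+Rx_k,\cdot\rangle$ is at most $-\Theta/2-3$ at $x_{k+1}$ and at least $-\Theta/2$ at the other $x_j$. By (11), $x_k$ passes test (ii) with margin 2 against its $\lfloor n_1/\Theta\rfloor$ predecessors. Reading the indices modulo $\ell$ as before gives cycling with memory $\gamma^{(\pi/2+o(1))\gamma}$.

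## 5. Line Searches and Variable Steps.

Exact line searches halve the gap in $O(\gamma^2)$ iterations for $\gamma\ge1$, and the proof of Theorem 1 used only the current point and one response. Another choice of the vectors $h_k$ shows that a richer envelope does not improve this order.

**THEOREM 5.** *Let $r\ge2$ and $\gamma\ge\gamma_0$, and put $\tau=130000/\gamma^2$ and $n=\lfloor1/\tau\rfloor-2$. There exist a problem with coupling at most $\gamma$ and a starting point such that, with depth $r$,*

$$\varepsilon_k\ge\tfrac56\varepsilon_0\qquad\text{for }0\le k\le n,$$

*for every memory and every choice of primal and dual step sizes in $[\tau,1]$. In iterations $k=1,\ldots,n$, exact line searches on this problem give the steps $1/(k+1)$, which lie in that interval.*

*Proof.* Use the construction of §4 with $\Theta=56$. Then $\mu^2\le\tau\Theta$, so $(n+2)\mu^2\le\Theta$. For large $\gamma$ we also have $n\le n_1/\Theta$. Let $h_k=\mu(d_0+\cdots+d_k)$, with $h_k=0$ for $k<0$, and let

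$$p=\Theta e+h_n+\sum_{j=1}^n\theta_je_{j,r},$$

where the numbers $|\theta_j|\le\frac12$ will be chosen at the end.

Let $X$ be the convex hull of $y_0$ and the $y_{k,i}$ with $1\le k\le n+1$. Projecting $p$ onto the span of $X$ and compressing $R$ to that span makes the problem finite-dimensional, without altering $L$ on $X\times X$. Start at $(y_0,y_0)$.

Compared with Lemma 3, the new terms in $p$ add $(j+1)\mu^2$ to each linear function at $y_{j+1,1}$. They change its value at $y_j$ by at most $\frac12$. Therefore $F(y_{k,i})=y_{k,i+1}$ for $i<r$. For $k\le n$, the point $y_k$ still passes test (ii) against all generators of $X$ whose first index is at most $k$.

Suppose that $x=\sum_{l=0}^k\beta_ly_l$, with $k\le n$, is reached from $y_0$ by steps of size at least $\tau$ toward $y_1,\ldots,y_k$ in turn. For $0\le j<k$,

$$\sum_{l>j}\beta_l\ge1-(1-\tau)^{k-j}\ge\tfrac12\tau(k-j).$$

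For $0\le j\le n$, the bound in Lemma 3(c) becomes

$$\varphi(y_{j+1,1})\ge\Theta+1+\mu^2\bigl(\delta_{jk}+\min\{j,k\}+j+2\bigr)-24\Theta\sum_{l\le j}\beta_l,$$

with equality for $j=k$. The value for $j=k$ is at most $-20\Theta$, which is below the values at all $y_{j,i}$ with $i\ge2$. For $j>k$, the excess over this value is at least $\mu^2(j-k-1)\ge0$. For $j<k$, it is at least $(12\Theta\tau-3\mu^2)(k-j)\ge0$. Thus $F(x)=y_{k+1,1}$.

By induction, $s_k=(y_k,y_k)$ for $k\le n$, and both components of $z_k$ are points $x$ of the kind just considered. With $y=F(x)=y_{k+1,1}$,

$$f(x)=\bigl[\langle p,x\rangle+\tfrac12|x|^2\bigr]-\bigl[\langle p,y\rangle+\tfrac12|y|^2\bigr]+24\Theta .$$

The first bracket lies in $[-\frac12,\Theta]$ and the second in $[\Theta,3\Theta]$. Hence $20\Theta\le f(x)\le24\Theta$. Since $g=-f$, the bound on the gap follows.

It remains to choose the $\theta_j$. The steps $1/(k+1)$ produce the averages $x_k=(y_0+\cdots+y_k)/(k+1)$. We have $\nabla f(x_k)=p+x_k+Ry_{k+1,1}$, and $\langle Ry_{k+1,1},y_j\rangle=24\Theta$ for $0\le j\le k$. By strict convexity, $x_k$ is the result of the exact line search provided that

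$$\langle p,y_k-x_k\rangle=-D_k,\qquad\text{where }D_k=\langle x_k,y_k-x_k\rangle .$$

These equations are solved by

$$\theta_k=-D_k-\sum_{j=1}^kD_j/j .$$

To estimate these numbers, note that $\langle y_j,y_{j+l}\rangle=14(c_l+c_{-l})$ for $l\ge1$. By (12),

$$c_l=2\eta^l,\qquad c_{-l}=\eta^{-l}\Bigl(2-\sum_{i<l}a_i\eta^{2i}\Bigr).$$

For $1\le l\le n$ we have $\eta^{\pm l}=1+O(\gamma^22^{-1/\alpha})$, and

$$1\le\sum_{i<l}a_i\eta^{2i}\le\sum_{i<l}a_i=\prod_{i=1}^{l-1}(1+\alpha/i)=1+O(\gamma^{-1}\ln\gamma).$$

The inner products between distinct points among $y_0,\ldots,y_n$ are thus equal to within $O(\gamma^{-1}\ln\gamma)$, and their norms are exactly equal. Since $D_k$ is the average of $\langle x_k,y_k-y_j\rangle$ over $0\le j\le k$, it is $O(\gamma^{-1}\ln\gamma)$. Hence $|\theta_k|=O(\gamma^{-1}\ln^2\gamma)$, which is at most $\frac12$ for large $\gamma$. □

A constant step below $\tau$ is slow even for an unconstrained problem with $R=0$, where $\varepsilon_k=(1-\lambda)^{2k}\varepsilon_0$. For $r\ge2$, therefore, no constant step improves on the order $\gamma^2$ either.

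The mappings $F$ and $G$ themselves permit a better rate. In Nesterov's excessive gap scheme [14], with the regularization held fixed, one takes $\beta=1/(1+\gamma)$ and

$$\tilde u=(1-\beta)u+\beta G(v),\qquad v^+=(1-\beta)v+\beta F(\tilde u),\qquad u^+=(1-\beta)u+\beta G(v^+).$$

With $d=G(v^+)-G(v)$ and $\tilde L=L(G(v^+),F(\tilde u))$, the convexity estimates used for Theorem 1 give

$$g(v^+)\ge(1-\beta)\bigl[g(v)+\tfrac12d\cdot Pd\bigr]+\beta\tilde L,\qquad f(u^+)\le(1-\beta)f(u)+\beta\tilde L+\tfrac12\gamma^2\beta^2\,d\cdot Pd .$$

Since $\gamma^2\beta^2\le1-\beta$, the gap is multiplied by at most $1-\beta$, and it is halved in $O(1+\gamma)$ iterations. The loss in Theorem 5 thus comes from steering by the restricted saddle point.

## 6. Multistage Problems and Regularization.

Theorem 2 involves no dimension, so it applies uniformly in the time horizon whenever the coupling stays bounded. Consider the multistage model of [1, §3]. Suppose that the eigenvalues of $P_t$ and $Q_t$ are at least $\epsilon>0$, that $\|A_t\|\le\vartheta<1$, and that $B_t$, $C_t$, $D_t$ have norm at most $b$. The nonzero blocks of $R$ are $D_t$ and $C_tA_{t-1}\cdots A_{j+1}B_j$ for $j<t$. Summing over the block diagonals shows that the coupling is at most

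$$\frac1\epsilon\Bigl(b+\frac{b^2}{1-\vartheta}\Bigr).$$

One memory length and one convergence ratio then serve for all horizons, even with full steps.

The size of that memory gives another reason for the proximal regularization of [1, §5], even when a problem is already strictly quadratic. Replacing $P$ and $Q$ by $(1+\beta)P$ and $(1+\beta)Q$ divides the coupling by $1+\beta$. Once the coupling of the subproblems is below 1, Theorem 1 allows full steps without old points.

Three questions remain. The examples of §§4–5 use general polytopes, and the cycling examples have dimension greater than the memory; we have not shown that the lower bounds hold for boxes or for stages of bounded dimension. For depth $r=1$ and full steps, the exponents proved here differ by a factor of two. Finally, Theorem 5 does not cover arbitrary schedules that mix steps above and below $\tau$.
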